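# A Dichotomy for the Long-term Behavior of Nash Flows over Time with Tolls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-source, single-sink Nash flows over time with constant tolls and a constant inflow rate strictly below the minimum cut capacity. Graf, Ritter and Vargas Koch proved that queues approach the set of steady states when all users minimize travel time plus toll. We determine exactly which preferences have this property, for finitely many user classes whose disutilities are $C^2$ with positive derivatives in time and money.

If no class has a value of time that depends on trip duration, then every equilibrium in every such network approaches the set of steady states. Otherwise, there is an acyclic network with a unique steady state in which every equilibrium oscillates forever. The oscillation may be small, but it survives small perturbations of the network. In this second case, one can even force all equilibria to follow a prescribed scalar delay differential equation with equally spaced delays, after rescaling and up to an arbitrarily small error in the derivative. The right-hand side may be any bounded continuous function that pushes large values back at unit speed.

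## 1 Introduction

Nash flows over time describe selfish, infinitesimal travelers in a network of Vickrey bottlenecks [Vic69, KS11, CCL15]. A basic question about the model is whether constant demand eventually produces constant congestion. When it does, a static equilibrium describes the long-run effect of a policy such as a toll.

Without tolls, Cominetti, Correa and Olver [CCO22] showed that a steady state is reached in finite time if the inflow rate $u_0$ is at most the minimum cut capacity $\nu_C$. Olver, Sering and Vargas Koch [OSV26] extended this to larger inflows, where queues eventually grow linearly. Rosner, Schröder and Vargas Koch [RSV26] added constant tolls and found that equilibrium costs need not be unique and that a steady state need not be reached in finite time. Graf, Ritter and Vargas Koch [GRV26] then proved that, for integer tolls and $u_0<\nu_C$, every equilibrium approaches the set of steady states. Their paper is our starting point. With a different physical model, namely spillback, convergence can fail [ZSN23].

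Without tolls, preferences play no role, since everybody takes a quickest route. With tolls, one has to specify how users trade time against money, and [RSV26, GRV26] assume one common linear exchange rate. The static literature also treats heterogeneous values of time [CDR03] and nonlinear trade-offs [GB97, LLL+02], both of which have empirical support [Kop81, Sma12]. We ask for which users convergence to a static equilibrium is guaranteed.

**Our contributions.** We assume $u_0<\nu_C$ and consider finitely many classes, each with a $C^2$ disutility $U_i(d,p)$ that has positive derivatives in the trip duration $d$ and the total toll $p$. A class is *neutral* if its value of time $\partial_dU_i/\partial_pU_i$ does not depend on $d$.

- If all classes are neutral, every equilibrium approaches the set of steady states (Theorem 3.4). This extends the convergence theorem of [GRV26] to real tolls, heterogeneous values of time and nonlinear perception of money.
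- If one class is not neutral, however small its share, there is a network with a unique steady state in which every equilibrium oscillates forever (Theorem 5.2). For $U=d^2+p$, five nodes suffice. Thus neutrality is necessary and sufficient for convergence in all networks (Theorem 5.4).
- In the non-neutral case, equilibria can be forced to approximately solve any scalar delay differential equation with equally spaced delays whose right-hand side is bounded, continuous and restoring at unit speed for large values (Theorem 5.5).

In our examples, the oscillation is small compared with the travel times. It occurs although demand and tolls are constant, queues take no space, and users have perfect foresight.

**Main challenges and techniques.** The potential of [GRV26] uses a sink-based reference time shared by all users. With several classes or nonadditive costs, this time is not available. We keep the logarithm from their correction term, but apply it route by route. The chain rule splits the logarithm of the derivative of a route's arrival time into contributions of its arcs. For a neutral class, all routes in use have the same derivative. Together, these facts make the queue derivatives square integrable, once a fluid limit argument has bounded the queues.

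For the converse, we must control all equilibria, although they need not be unique and later users can delay earlier ones. For a non-neutral class, a rise in equilibrium cost corresponds to different amounts of extra waiting on fast and slow routes. We add up these differences along a ladder of overlapping routes, shaped like the Braess graphs of [Rou06]. Decreasing capacities force each queue to be regulated by one route. The last route of the ladder then acts as a relay that is switched by time-shifted values of the equilibrium cost. An algebraic argument shows that every deviation from neutrality yields a rich family of such relays, including one with a pure delay.

**Paper organization.** Section 2 defines the model, and Section 3 treats neutral populations. Section 4 constructs the relay networks, which Section 5 uses for the negative results. The remaining proofs are in the appendix.

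## 2 Model

A *network* is a directed graph $G=(V,E)$ with a source $s$ and a sink $t$. Each arc has a transit time $\tau_e>0$, a capacity $\nu_e>0$ and a toll $p_e\ge0$. A *route* is a simple $s$-$t$-path $P$, with total transit time $\tau_P$ and total toll $p_P$.

A *population* is a finite set of classes. Class $i$ enters at $s$ at rate $u_i>0$ from time $0$ on, and $u_0=\sum_iu_i$. Its disutility $U_i:(0,\infty)\times[0,\infty)\to\mathbb R$ is $C^2$ with positive partial derivatives.

**Definition 2.1.** The *value of time* of class $i$ is $\alpha_i=\partial_dU_i/\partial_pU_i$. The class is *neutral* if $\alpha_i(d,p)$ does not depend on $d$.

For a neutral class, let $\phi_i(p)=\int_0^p1/\alpha_i$. Then $U_i$ is constant along the level curves of $d+\phi_i(p)$, so $U_i(d,p)=U_i(d+\phi_i(p),0)$. Hence the class minimizes $d+\phi_i(p)$.

A *flow* consists of measurable route inflows $h_{i,P}\ge0$ with $\sum_Ph_{i,P}=u_i$ on $[0,\infty)$. The network is empty before time $0$. Let $h_P=\sum_ih_{i,P}$. Write $F^+_{P,e}$ and $F^-_{P,e}$ for the cumulative inflow and outflow of route $P$ on arc $e$, and put $F_e^+=\sum_PF^+_{P,e}$. The queue volume $z_e$, waiting time $q_e=z_e/\nu_e$ and exit time $T_e(\xi)=\xi+q_e(\xi)+\tau_e$ satisfy
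$$z_e(\xi)=\max_{\xi'\le\xi}\big(F_e^+(\xi)-F_e^+(\xi')-\nu_e(\xi-\xi')\big),\qquad F^-_{P,e}\circ T_e=F^+_{P,e}.\tag{1}$$
Route $P$ enters its first arc at rate $h_P$, and its outflow from each arc is its inflow into the next. These network loading equations have a unique solution [CCL15]. Unlike [GRV26], we index $q_e$ by the time of entering $e$.

All flow rates are bounded, so $q_e$ and $T_e$ are Lipschitz. Moreover, $T_e$ is non-decreasing. With $f_e^+=(F_e^+)'$, we have almost everywhere
$$T_e'=f_e^+/\nu_e\ \text{ where }q_e>0,\qquad T_e'=1\ \text{ where }q_e=0.\tag{2}$$
For $\xi<\xi'$, we also have
$$F_e^+(\xi')-F_e^+(\xi)\le\nu_e(\xi'-\xi)+z_e(\xi')-z_e(\xi),\tag{3}$$
with equality if the queue is positive in between. Let $T_P$ be the composition of the exit times along $P$, and let $D_P(\theta)=T_P(\theta)-\theta$.

**Definition 2.2.** A flow is an *equilibrium* if, for almost all $\theta\geq 0$, every route with $h_{i,P}(\theta)>0$ minimizes $U_i(D_P(\theta),p_P)$.

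For one class with $U=d+p$, this is the route-based form of the equilibria in [RSV26, GRV26]. Statements about particles and used routes are always meant up to null sets.

**Lemma 2.3.** *Every population has an equilibrium in every network that contains a route.*

**Definition 2.4.** A vector $\bar q\in\mathbb R^E_{\ge0}$ is a *steady state* if there are static route flows $\bar h_{i,P}\ge0$ with $\sum_P\bar h_{i,P}=u_i$ such that

- all capacities are respected, and every arc with $\bar q_e>0$ is saturated;
- class $i$ uses only routes minimizing $U_i(\tau_P+\sum_{e\in P}\bar q_e,\,p_P)$.

Let $Q^*$ be the set of steady states. An equilibrium *settles* if $\operatorname{dist}(q(\xi),Q^*)\to0$ as $\xi\to\infty$.

For a neutral population, these are the optimality conditions for minimizing $\sum_{i,P}(\tau_P+\phi_i(p_P))\bar h_{i,P}$ under the demand and capacity constraints. So $Q^*$ is the set of optimal dual queue vectors, as in [GRV26]. Larsson et al. [LLL+02] showed in a static model that costs of the form $d+\phi(p)$ admit an optimization formulation.

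## 3 Bounded Queues and Convergence

Boundedness holds for many more populations than the neutral ones. It suffices that, on long trips, a fixed toll is worth a vanishing fraction of the duration.

**Theorem 3.1.** *Let $u_0<\nu_C$. Suppose that, for every class $i$, all $p,p'\ge0$ and every $\varepsilon>0$,*
$$U_i(d,p)<U_i((1+\varepsilon)d,p')\quad\text{for all sufficiently large }d.\tag{4}$$
*Then queues are bounded in every equilibrium.*

The proof is in Appendix A. Condition (4) holds for neutral classes and for $U=d^\gamma+p$ with $\gamma>0$. It cannot be omitted.

**Example 3.2.** Let $U=\log d+p$ and $u_0=4$. Take the following arcs, with data $(\tau_e,\nu_e,p_e)$:
$$sv_1:(1,3,0),\quad v_1v_2:(1,5,0),\quad v_2t:(1,2,0),\quad v_1t,\ sv_2:(2,5,2).$$
Then $\nu_C=5$. If everybody takes the toll-free route, its duration is $3+\theta$. The two other routes have durations $3+\theta/3$ and $3+\theta/2$. Since $\log3<2$, this is an equilibrium with unbounded queues.

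For neutral populations, bounded queues must slow down.

**Lemma 3.3.** *If $u_0<\nu_C$ and all classes are neutral, then every equilibrium satisfies $\int_0^\infty(q_e')^2<\infty$ for all arcs $e$.*

*Proof.* By Theorem 3.1, all durations are at most some $\bar D$. The function $c_i=\min_P(D_P+\phi_i(p_P))$ is therefore bounded and Lipschitz. Almost everywhere on $\{h_{i,P}>0\}$, route $P$ attains the minimum, so $c_i'=D_P'=T_P'-1\ge\log T_P'$. Hence, uniformly in $\Theta$,
$$\sum_P\int_0^\Theta h_P\log T_P'\le\sum_iu_i\big(c_i(\Theta)-c_i(0)\big)=O(1).\tag{5}$$

By (2), $T_e'$ exists and is positive almost everywhere with respect to $f_e^+\,d\xi$. Also, $f_e^+\log T_e'=\nu_eT_e'\log T_e'$ is bounded, where $0\log0=0$. So for almost every particle, the chain rule writes $\log T_P'$ as the sum of the values $\log T_e'$ at its entry times.

The entry times into $e$ of the particles departing in $[0,\Theta]$ have density $f_e^+$ on $[0,\Theta]$. Their density is at most $f_e^+$ on $[\Theta,\Theta+\bar D]$ and zero afterwards. Thus the left side of (5) equals
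$$\sum_e\nu_e\int_0^\Theta T_e'\log T_e'+O(1).$$
Let $L\ge1$ bound all $T_e'$. On $[0,L]$ we have $x\log x\ge(x-1)+(x-1)^2/(2L)$. Since $T_e'-1=q_e'$ and $\int_0^\Theta q_e'\ge0$, the lemma follows. ∎

As in [GRV26], averaging the flow now gives a static certificate.

**Theorem 3.4.** *If $u_0<\nu_C$ and all classes are neutral, then every equilibrium settles.*

*Proof.* As $q$ is bounded, it suffices to show that $\bar q\in Q^*$ whenever $\xi_n\to\infty$ and $q(\xi_n)\to\bar q$. By Lemma 3.3 and the Cauchy–Schwarz inequality, there are lengths $\ell_n\to\infty$ such that the supremum of $|q-\bar q|$ over $[\xi_n,\xi_n+\ell_n+\bar D]$ tends to $0$. Let $\bar h$ be a limit point of the averages of $h$ over $[\xi_n,\xi_n+\ell_n]$.

A route that is not optimal for class $i$ under $\bar q$ is not used by that class in these windows for large $n$. The volume entering $e$ during a window differs by at most $2u_0\bar D$ from the volume departing during that window on routes through $e$. Dividing (3) by $\ell_n$ shows that $\bar h$ respects $\nu_e$, with equality if $\bar q_e>0$. ∎

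## 4 Relay Networks

From now on, class $1$ is not neutral, and $U=U_1$. We first find a region of durations and tolls in which this class can be separated from all classes with different preferences.

**Lemma 4.1.** *There are an indifference curve $\Gamma=\{(d,p(d)):d\in J\}$ of $U$ over a compact interval $J$ of positive length, a set of* core classes *containing class $1$, and two duration–toll pairs $o_-,o_+$ such that:*

*(a) The function $d\mapsto\partial_dU(d,p(d))$ has a nowhere vanishing derivative on $J$.*

*(b) In a neighborhood of $\Gamma$, the core classes rank pairs as class $1$ does. They strictly prefer the points of $\Gamma$ to $o_-$ and $o_+$.*

*(c) Every other class strictly prefers one of $o_-,o_+$ to all points of $\Gamma$.*

We scale flow units so that the core classes have total rate $1$. Fix $d^*$ in the interior of $J$ and define
$$w(d)=\frac{\partial_dU(d^*,p(d^*))}{\partial_dU(d,p(d))}.$$
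To first order, an extra delay $x$ at duration $d^*$ is as bad as an extra delay $w(d)x$ at duration $d$. The function $w$ is positive and $C^1$, with $w(d^*)=1$ and $w'\ne0$.

### 4.1 Kernels

A *kernel* is a finite sum $k=\sum_\delta k(\delta)[\delta]$, where $[\delta]$ is the unit mass at $\delta\in\mathbb R$. Its *mass* is $\sum_\delta k(\delta)$. We put
$$(k*X)(\theta)=\sum_\delta k(\delta)X(\theta-\delta),\qquad \|k\|=\sum_\delta(1+|\delta|)\,|k(\delta)|.$$

A *walk* starts at $(0,d^*)$ and moves within $\mathbb R\times J$ by finitely many *slides* $(\delta,d)\to(\delta+c,d+c)$ and *jumps* $(\delta,d)\to(\delta,d')$. Its kernel is $[0]$ plus a term $(w(d')-w(d))[\delta]$ for each jump. Let $\mathcal K$ be the set of kernels of walks. These are the signals that our ladders compute. If $w$ were constant, $\mathcal K$ would contain only $[0]$.

**Lemma 4.2.** *Let $\Delta>0$.*

*(a) There is $A>0$ with $A[\Delta]\in\mathcal K$.*

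*(b) For every kernel $k$ of nonzero mass supported on $\Delta\mathbb Z$, there is $A>0$ such that $Ak$ lies in the $\|\cdot\|$-closure $\overline{\mathcal K}$.*

*Proof.* Choose $\kappa=\Delta/N_0$, with $N_0\in\mathbb N$, such that $[d^*-\kappa,d^*+2\kappa]\subseteq J$. Write $\zeta^n$ for $[n\kappa]$, so that kernels on $\kappa\mathbb Z$ are Laurent polynomials in $\zeta$.

A *step* slides by $\kappa$ and jumps back to $d^*$. By steps or reversed steps, a walk can reach $(n\kappa,d^*)$ for any $n\in\mathbb Z$. There it can make a *loop*: jump to some $d$ with $|d-d^*|\le\kappa$, slide by $\kappa$, jump to $d^*+\kappa$, and slide back. It can then retrace its steps, which cancels their contributions. Prefixing this excursion to any walk adds
$$\big(w(d)-w(d^*)\big)\zeta^n-\big(w(d+\kappa)-w(d^*+\kappa)\big)\zeta^{n+1}$$
to its kernel.

Given $c\ne0$ and a large integer $N$, choose $d$ with $w(d)-w(d^*)=c/N$ and make $N$ such excursions. They add $c\zeta^n(1-\rho_N\zeta)$. Here $\rho_N>0$ because $w$ is strictly monotone, and
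$$\rho_N\to\rho:=w'(d^*+\kappa)/w'(d^*)>0\quad\text{as }N\to\infty.$$

(a) The empty walk has kernel $\zeta^0$. If $A\zeta^n\in\mathcal K$ with $A>0$, then $c=-A$ gives $A\rho_N\zeta^{n+1}\in\mathcal K$. Apply this $N_0$ times.

(b) The set $\overline{\mathcal K}$ is invariant under adding $c\zeta^n(1-\rho\zeta)$. Hence, with any Laurent polynomial, it contains all others that have the same value at $\zeta=1/\rho$.

Suppose $\rho\ne1$, and let $v$ be the value of $k$ at $1/\rho$. Then $k+(1-v)\rho^n\zeta^n$ has value $1$ there, so it belongs to $\overline{\mathcal K}$. It tends to $k$ as $n\to\infty$ or as $n\to-\infty$.

If $\rho=1$, the value at $1/\rho$ is the mass. The walk to $(n\kappa,d^*)$ by steps or reversed steps has mass $1+n(1-w(d^*+\kappa))$. For a suitable $n\in\mathbb Z$, this is a positive multiple of the mass of $k$. ∎

### 4.2 The Construction

A *relay* is a triple $(k,b,\mu)$ of a kernel $k\in\mathcal K$, a threshold $b\in\mathbb R$ and a strength $\mu>0$. Given finitely many relays and $\sigma>0$, we build a network $\mathcal N(B,\eta)$ with parameters $B>2$ and $\eta>0$. The parameter $\eta$ is always chosen last and sufficiently small. Constants in $O(\cdot)$ may depend on $B$, but not on $\eta$, the time or the equilibrium.

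**Ladders.** For each relay $(k,b,\mu)$, fix a walk with kernel $k$. By inserting trivial moves, assume that it consists of pairs of a slide and a jump. Denote its successive second coordinates by $d_m=d^*,d_{m-1},\dots,d_1$, so that $m$ is odd. Let $w_j=w(d_j)$, and put
$$\gamma_0=0,\qquad \gamma_j=1+(B+1)\sum_{l=1}^mw_l\quad(1\le j<m),\qquad \gamma_m=-b,\qquad \beta_j=\gamma_j+\gamma_{j-1}.$$
The *ladder* of the relay has its own nodes $v_1,\dots,v_m$ and the following arcs.

- The *bottleneck* $e_j$ is $sv_j$ for odd $j$ and $v_jt$ for even $j$. It has transit time $\tau=\frac13\min J$, toll $0$ and capacity $\nu_j=\eta\mu(m+1-j)$.
- *Connector* $1$ is $v_1t$. For $j\ge2$, connector $j$ joins $v_{j-1}$ and $v_j$ and points from the odd to the even index. Connectors have capacity $2u_0$.

Connector $j$ lies on exactly one route $P_j$. This route uses $e_j$ and, for $j\ge2$, also $e_{j-1}$. Connector $j$ has toll $p(d_j)$, and its transit time is chosen so that $\tau_{P_j}=d_j-\eta\beta_j$.

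**Direct arcs.** We also add four arcs from $s$ to $t$. Let $\hat\nu$ be the total capacity of the bottlenecks $e_j$ with odd $j<m$, over all ladders.

| Arc | Transit time | Toll | Capacity |
|---|---|---|---|
| main arc $e_0$ | $d^*-\eta B$ | $p(d^*)$ | $\nu_0=1-\eta\sigma-\hat\nu$ |
| bypass | $d^*+\eta B$ | $p(d^*)$ | $2u_0$ |
| two side arcs | duration of $o_\pm$ | toll of $o_\pm$ | $2u_0$ |

Finally, we allow every transit time, capacity and toll to be changed by up to $\eta^2$, keeping tolls non-negative. All statements below hold for every such perturbation. The network is acyclic, and the bypass ensures $u_0<\nu_C$.

We observe the rescaled queue volume at the source,
$$X(\theta)=\frac1\eta\sum_{e\in\delta^+(s)}z_e(\theta)-B.$$

**Lemma 4.3.** *Fix $\sigma$ and relays $(k_\lambda,b_\lambda,\mu_\lambda)$. There are $K,\theta_0>0$, independent of $B$, with the following property. For each $B>2$ there is $C$ such that, for all small $\eta$, every equilibrium of $\mathcal N(B,\eta)$ satisfies:*

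*(a) $|X|\le B+1$, $\ |q_{e_0}/\eta-B-X|\le C\eta$, and $X(\theta)\le-B+1+K\theta$ for $\theta\ge0$.*

*(b) For almost every $\theta\ge\theta_0$ there are $\chi_\lambda\in[0,1]$ with*
$$\chi_\lambda=1\ \text{ if }(k_\lambda*X)(\theta)>b_\lambda+C\eta,\qquad \chi_\lambda=0\ \text{ if }(k_\lambda*X)(\theta)<b_\lambda-C\eta,$$
*such that*
$$\begin{aligned}X'(\theta)&\ge\sigma-\textstyle\sum_\lambda\mu_\lambda\chi_\lambda-C\eta&&\text{if }X(\theta)<B-1,\\ X'(\theta)&\le\sigma-\textstyle\sum_\lambda\mu_\lambda\chi_\lambda+C\eta&&\text{if }X(\theta)>-B+1.\end{aligned}$$

The proof is in Appendix B. Intuitively, the main arc sets the cost level. Route $P_j$ fills the queue on $e_j$ until its own cost reaches that level. Route $P_{j+1}$ cannot sustain a longer queue there, because it has less capacity. Solving these conditions along the ladder shows that the last bottleneck is busy when $k*X>b$ and idle when $k*X<b$, up to small errors.

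## 5 Oscillation and Emulation of Delay Equations

One relay with a pure delay approximates the classical oscillating equation $X'(\theta)=-\operatorname{sgn}X(\theta-\Delta)$; see [FFS00]. We need a version that tolerates errors for all time.

**Lemma 5.1.** *Suppose $k=A\big((1-a)[0]+a[\Delta]\big)\in\mathcal K$ with $A,\Delta>0$ and $\frac12<a\le1$. Build $\mathcal N(B,\eta)$ from $\sigma=1$ and the single relay $(k,0,2)$. For large $B$ and then small $\eta$, the following hold.*

*(a) Every equilibrium has times $\theta_1<\theta_2<\dots$ with*
$$\theta_{n+1}-\theta_n=2a\Delta+O(\eta),\qquad X(\theta_n)=(-1)^{n+1}a\Delta+O(\eta).$$

*(b) There is exactly one steady state $\bar q$, and $\bar q_{e_0}/\eta-B=O(\eta)$.*

*Proof.* Part (b) is proved in Appendix C. For (a), let $S=(k*X)/A$ and $\varepsilon=C\eta\max\{1,1/A\}$. By Lemma 4.3, almost everywhere after $\theta_0$ where $|X|<B-1$, we have
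$$|X'|\le1+\varepsilon,\qquad\text{and}\qquad |X'+\operatorname{sgn}S|\le\varepsilon\ \text{ if }|S|>\varepsilon.$$
Call $\theta\ge\theta_0$ an *upper turn* if $S(\theta)=-\varepsilon$ and $|X'-1|\le\varepsilon$ almost everywhere on $[\theta-\Delta,\theta]$. At such a time, $X(\theta)=a\Delta+O(\eta)$. Define *lower turns* by replacing $X$ with $-X$.

Take $B\ge2+K\theta_0+4\Delta$. Then $X\le-4\Delta-1$ up to time $\theta_0$. Afterwards, $X$ increases as long as $S<-\varepsilon$, with slope $1+O(\eta)$ once it exceeds $-B+1$. So it reaches an upper turn.

Let $\theta$ be any upper turn. On $[\theta,\theta+3\Delta]$ we have $|X|\le4\Delta+O(\eta)<B-1$. On $[\theta,\theta+\Delta]$,
$$S'\ge a(1-\varepsilon)-(1-a)(1+\varepsilon)=2a-1-\varepsilon>0.$$
Hence $S>\varepsilon$ from a time $\theta+O(\eta)$ until at least $\theta+\Delta$. Until $S$ returns to $\varepsilon$, we thus have $X(\theta+x)=a\Delta-x+O(\eta)$. For $x\ge\Delta$, this gives $S(\theta+x)=2a\Delta-x+O(\eta)$.

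The return therefore happens at $x=2a\Delta+O(\eta)$. Since $2a>1$, this time is a lower turn. The symmetric argument gives the next upper turn. All estimates use only the definition of a turn, so errors do not accumulate. ∎

**Theorem 5.2.** *If some class is not neutral, there is an acyclic network with $u_0<\nu_C$ and a unique steady state in which no equilibrium settles. In every equilibrium, the waiting time on one fixed arc passes infinitely often from one side of a fixed neighborhood of its steady-state value to the other. These properties persist under all sufficiently small changes of transit times, capacities and tolls.*

*Proof.* By Lemma 4.2(a), Lemma 5.1 applies with $a=1$ and any $\Delta>0$. By Lemma 4.3(a), $q_{e_0}$ alternates between the values $\bar q_{e_0}\pm\eta\Delta+O(\eta^2)$. Perturbations are included in the construction. ∎

The period is approximately $4\Delta$. As $\Delta$ is arbitrary, it can be far longer than any trip.

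**Example 5.3.** Consider a single class with $U=d^2+p$, so that no side arcs are needed. Take $J=[1,4]$, $p(d)=16-d^2$ and $d^*=2$. Then $w(d)=2/d$. The walk $(0,2)\to(2,4)\to(2,1)$ has kernel $[0]+\frac32[2]$. Lemma 5.1 applies with $a=\frac35$ and $\Delta=2$. The network has five nodes, eight arcs and tolls in $\{0,12,15\}$. All its equilibria oscillate with period approximately $24/5$.

Lemma 2.3 and Theorems 3.4 and 5.2 together prove our main result.

**Theorem 5.4.** *For a population as in Section 2, the following are equivalent.*

1. *All classes are neutral.*
2. *In every network with $u_0<\nu_C$, every equilibrium settles.*
3. *In every network with $u_0<\nu_C$, some equilibrium settles.*

In particular, for $U=d^\gamma+p$ with $\gamma>0$ and $u_0<\nu_C$, queues are always bounded, but convergence is guaranteed only for $\gamma=1$.

Several relays in parallel compute a sum of threshold functions of delayed values of $X$. By Lemma 4.2(b) and the approximation argument of Cybenko [Cyb89], this lets us prescribe the dynamics.

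**Theorem 5.5.** *Suppose some class is not neutral. Let $\Delta,R>0$, and let $H:\mathbb R^{r+1}\to\mathbb R$ be bounded and continuous, with $H(x_0,\dots,x_r)=-\operatorname{sgn}x_0$ for $|x_0|\ge R$. For every $\varepsilon\in(0,1)$ there is a network $\mathcal N(B,\eta)$ in which every equilibrium has a time $\theta^*$ such that $X\le-R$ on $(-\infty,\theta^*]$ and*
$$\big|X'(\theta)-H\big(X(\theta),X(\theta-\Delta),\dots,X(\theta-r\Delta)\big)\big|\le\varepsilon\quad\text{for almost all }\theta\ge\theta^*-r\Delta.$$

The proof is in Appendix C. Every continuous function on a compact set extends to such an $H$ for large $R$. The theorem also fixes the initial history: just before $\theta^*$, the function $X$ rises with slope close to $1$.

## 6 Conclusion

For smooth preferences and inflow strictly below the minimum cut, tolled equilibria approach the steady states in all networks exactly when no value of time depends on trip duration. Heterogeneity and nonlinear perception of money do not affect this guarantee. Any dependence on duration allows networks in which all equilibria oscillate.

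Two questions remain. First, how large can the oscillations be for a given disutility? Our construction gives only small amplitudes. Second, which network topologies guarantee convergence for all populations?

## A Existence and Bounded Queues

### A.1 Proof of Lemma 2.3

We use the usual weak continuity argument; compare [CCL15]. The flows form a convex set that is compact and metrizable in the weak* topology of $L^\infty$. If $h^n\to h$, the cumulative route inflows converge locally uniformly. All cumulative arc flows are uniformly Lipschitz, and (1) is preserved under locally uniform limits. By the Arzelà–Ascoli theorem and uniqueness of network loading, the costs $c_{i,P}[h^n]=U_i(D_P[h^n],p_P)$ converge locally uniformly to $c_{i,P}[h]$.

Call a flow $g$ a best response to $h$ if
$$\int_0^N\sum_{i,P}g_{i,P}\big(c_{i,P}[h]-\min_{P'}c_{i,P'}[h]\big)=0\quad\text{for all }N\in\mathbb N.$$
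The set of best responses is convex. It is non-empty, since each class can take its first optimal route in a fixed order. By the continuity above, the correspondence has a closed graph. The Kakutani–Fan–Glicksberg theorem gives a fixed point, which is an equilibrium. ∎

### A.2 Proof of Theorem 3.1

We use a fluid limit, in the spirit of [Dai95]. By (4), for every $\varepsilon>0$ there is $C_\varepsilon$ such that
$$D_P(\theta)\le(1+\varepsilon)D_{P'}(\theta)+C_\varepsilon\tag{6}$$
whenever $P$ is used at $\theta$ and $P'$ is any route.

Let $Z(\xi)=\sum_ez_e(\xi)+O(1)$ be the total volume in the network. Suppose it is unbounded, and let $\xi_n$ be the first time with $Z=n$. Then $Z(\xi)\le n+u_0[\xi-\xi_n]^+$, so all routes started by time $\xi_n$ have duration $O(n)$. Deleting cycles from a trip never delays its arrival. Hence, by (6), a particle departing by $\xi_n$ arrives at most $o(n)$ later than it could along any sequence of arcs. This bound is uniform over particles.

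Along a subsequence, $Z(\xi_n+nx)/n$ and $q_e(\xi_n+nx)/n$ converge locally uniformly to Lipschitz functions $\bar Z(x)$ and $\bar q_e(x)$. We have $\bar Z=\sum_e\nu_e\bar q_e$ and $\bar Z(x)\le1=\bar Z(0)$ for $x\le0$. So there is $x<0$ at which all $\bar q_e$ are differentiable, $\bar Z(x)>0$ and $\bar Z'(x)\ge0$.

Let $E^+=\{e:\bar q_e(x)>0\}$. Let $S$ be the set of nodes that can reach $t$ without using $E^+$, and let $M$ be the set of arcs in $E^+$ with head in $S$. The last $E^+$-arc on a route belongs to $M$, so $M\ne\emptyset$. Every arc entering $S$ from outside belongs to $M$, so $\nu(M)\ge\nu_C$ if $s\notin S$.

For $e\notin E^+$ we have $\bar q_e(x)=\bar q_e'(x)=0$. Fix $\varepsilon\in(0,1)$. For small $\ell>0$ and then large $n$, waiting times during $\xi_n+n[x,x+2\ell]$ exceed $\ell n$ on $E^+$ and are at most $\varepsilon\ell n/(2|V|)$ elsewhere.

Consider a particle at a node of $S$ during the window $\xi_n+n[x,x+\ell]$. It could reach $t$ within time $\varepsilon\ell n/2+O(1)$, so it does reach $t$ within time $\varepsilon\ell n$. In particular, it enters no further arc of $E^+$. This applies to the particles leaving the arcs of $M$ during the window. If $s\in S$, it also applies to those departing during the window. No particle is counted twice, and the arcs of $M$ operate at capacity. Therefore
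$$\bar Z(x+(1+\varepsilon)\ell)-\bar Z(x)\le\ell\big((1+\varepsilon)u_0-\nu(M)-u_0\mathbf 1_{s\in S}\big).$$
The bracket is at most $\varepsilon u_0-\min\{\nu_C-u_0,\min_e\nu_e\}$, which is negative for small $\varepsilon$. Letting $\ell\to0$ contradicts $\bar Z'(x)\ge0$. ∎

## B Relay Networks

### B.1 Proof of Lemma 4.1

Choose an open box $\Omega$ on which $\partial_d\alpha_1\ne0$. By shrinking it once for each class, assume that each $\alpha_i-\alpha_1$ either vanishes on $\Omega$ or has a constant nonzero sign there. The core classes are those for which it vanishes.

Level sets of $U$ in a box are connected curves $p=p(d)$ with $p'=-\alpha_1$. Along them,
$$\big(\partial_dU(d,p(d))\big)'=\partial_pU\cdot\partial_d\alpha_1,\qquad \big(U_i(d,p(d))\big)'=\partial_pU_i\cdot(\alpha_i-\alpha_1).$$
The first identity gives (a). By the second, the disutility of a core class is a function of $U$ on $\Omega$. This function is strictly increasing, as one sees along the increasing diagonal of $\Omega$.

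Take a piece of a level curve over $[d_-,d_+]$, and let $J\subset(d_-,d_+)$. The disutility of each non-core class is strictly monotone along this piece. So that class strictly prefers one endpoint to all of $\Gamma$. Obtain $o_\pm$ by slightly increasing the durations of the two endpoints. This preserves (c) and gives (b). ∎

### B.2 Proof of Lemma 4.3

By Lemma 4.1, for small $\eta$ the non-core classes use only the side arcs, and the core classes never use them. Connectors, side arcs and the bypass never have queues. We treat one ladder at a time and omit its index.

**Step 1: A priori bounds.** Let $\hat X=q_{e_0}/\eta-B$. The core classes are indifferent between the main arc and the bypass at some value $\hat X=B'=B+O(\eta)$. The main arc receives no flow while $\hat X>B'$, so $\hat X\le B'$ at all times. The bypass is used only when $\hat X=B'$. Thus the main arc is optimal whenever one of these two arcs is used.

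For $|x|\le B+1$, define $g_j(x)$ by
$$U\big(\tau_{P_j}+\eta g_j(x),\,p_{P_j}\big)=U\big(\tau_{e_0}+\eta(x+B),\,p_{e_0}\big).$$
The implicit function theorem gives
$$g_j(x)=\beta_j+w_jx+O(\eta),\qquad g_j'(x)=w_j+O(\eta).\tag{7}$$
Let $W_j=(D_{P_j}-\tau_{P_j})/\eta$. Every core class compares $P_j$ with the main arc by comparing $W_j$ with $g_j(\hat X)$. In particular, $W_j\le g_j(\hat X)$ when $P_j$ is used.

A queue grows only when it receives flow. Hence all ladder waiting times are $O(\eta)$, and all ladder queue volumes are $O(\eta^2)$. It follows that $X=\hat X+O(\eta)$. Also, $\hat X'\le(1-\nu_0)/(\eta\nu_0)\le K$ for a constant $K$ independent of $B$. This proves (a).

By (3), the ladders receive volume $O(\eta\ell+\eta^2)$ in any interval of length $\ell$. Let $h_{\rm lad}$ be their total inflow rate. Almost everywhere, $\hat X'\ge-h_{\rm lad}/(\eta\nu_0)$ on $\{\hat X<B'\}$ and $\hat X'=0$ on $\{\hat X=B'\}$. Together with $\hat X'\le K$, this gives
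$$|X(\theta')-X(\theta)|=O(|\theta'-\theta|+\eta).\tag{8}$$

The volume bound also shows that, for each $\theta\ge1$, the main arc or the bypass is used at some time $\theta^-\in[\theta-O(\eta^2),\theta]$. Then $W_j(\theta^-)\ge g_j(\hat X(\theta^-))$. As $T_{P_j}$ is non-decreasing, $W_j(\theta)\ge W_j(\theta^-)-O(\eta)$. With (7) and (8), we obtain, for $\theta\ge1$,
$$\begin{aligned}W_j(\theta)&\ge\beta_j+w_jX(\theta)-O(\eta)&&\text{always},\\ W_j(\theta)&\le\beta_j+w_jX(\theta)+O(\eta)&&\text{if }P_j\text{ is used at }\theta.\end{aligned}\tag{9}$$

**Step 2: Interference from the next route.** Let $j<m$. We claim that, in any interval $[\theta,\theta+\ell]$ with $\theta\ge1$, route $P_{j+1}$ brings to $e_j$ a volume of at most
$$\nu_{j+1}\big(\ell+O(\eta\ell+\eta^2)\big).\tag{10}$$
For even $j$, this flow has just passed $e_{j+1}$, so its rate is at most $\nu_{j+1}$.

For odd $j$, assume the volume is positive. Let $\theta'$ be the essential supremum of the times in the interval at which $P_{j+1}$ is used. The flow leaves its last arc $e_{j+1}$ within an interval of length
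$$T_{P_{j+1}}(\theta')-T_{P_{j+1}}(\theta)=\theta'-\theta+\eta\big(W_{j+1}(\theta')-W_{j+1}(\theta)\big).$$
By continuity, the upper bound in (9) holds at $\theta'$. Now (8) and (9) give (10).

**Step 3: The queues compute the kernel.** Put $y_0=0$. Let $y_j(\xi)=q_{e_j}(\xi)/\eta$ for odd $j$, and $y_j(\xi)=q_{e_j}(\xi-\tau)/\eta$ for even $j\ge2$. A particle departing on $P_j$ at time $\theta$ meets its odd bottleneck at argument $\theta$. It meets its even bottleneck, if any, at argument $\theta+d_j+O(\eta)$. Define $Y_0=0$ and
$$Y_j(\xi)=\begin{cases}\beta_j+w_jX(\xi)-Y_{j-1}(\xi+d_j),&j\text{ odd},\\ \beta_j+w_jX(\xi-d_j)-Y_{j-1}(\xi-d_j),&j\text{ even}.\end{cases}$$
Each $Y_j$ satisfies (8). It is the sum of $\gamma_j$ and one term $\pm w_lX(\cdot)$ for each $l\le j$. Thus $Y_j\ge1$ for $1\le j<m$.

Unrolling the recursion two indices at a time gives
$$Y_m(\theta)=-b+X(\theta)+\sum_{j<m,\ j\text{ odd}}(w_j-w_{j+1})X(\theta-\delta_j),$$
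where $\delta_m=0$ and $\delta_j=\delta_{j+2}+d_{j+1}-d_{j+2}$. These are the positions and weights of the jumps of the walk. Hence $Y_m=k*X-b$.

Let $\Lambda=\max J+3$. We show by induction on $j$ that
$$y_j(\xi)=[Y_j(\xi)]^++O(\eta)\quad\text{for }\xi\ge j\Lambda.\tag{11}$$
The case $j=0$ is trivial. For $\xi\ge j\Lambda-1$, consider any departure time $\theta$ at which $P_j$ meets $e_j$ at argument $\xi$. Such a time exists by continuity. We have $\theta\ge1$, and $y_{j-1}$ is evaluated at an argument of at least $(j-1)\Lambda$. The induction hypothesis, $Y_{j-1}\ge0$ and (8) give
$$W_j(\theta)-\beta_j-w_jX(\theta)=y_j(\xi)-Y_j(\xi)+O(\eta).$$
By (9), there is therefore a constant $C_j$ such that, for arguments $\xi\ge j\Lambda-1$,
$$y_j\ge Y_j-C_j\eta,\quad\text{and }P_j\text{ brings no flow to }e_j\text{ while }y_j>Y_j+C_j\eta.\tag{12}$$
This gives the lower bound in (11).

For the upper bound, suppose $y_j>[Y_j]^++C_j\eta$ at some $\xi\ge j\Lambda$. Choose $\ell\le1$ maximal such that this holds on $(\xi-\ell,\xi]$. On this interval the queue is positive, and only $P_{j+1}$ can feed it; for $j=m$, no route does. Since $\nu_{j+1}/\nu_j\le1-1/(2m)$ for $j<m$, (3) and (10) give
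$$\eta\big(y_j(\xi)-y_j(\xi-\ell)\big)\le-\frac{\ell}{2m}+O(\eta\ell+\eta^2).$$
As $y_j$ is bounded, $\ell=O(\eta)$. In particular, $\ell<1$, so $y_j(\xi-\ell)=[Y_j(\xi-\ell)]^++C_j\eta$. The same inequality gives $y_j(\xi)\le y_j(\xi-\ell)+O(\eta)$. Now (8) proves (11).

**Step 4: Volume balance.** Let $\theta_0$ be the largest value of $m\Lambda+1$ over all ladders. After $\theta_0$, every bottleneck with $j<m$ has a queue by (11), so it operates at capacity. Let $\chi(\theta)$ be the rate at which flow leaves the queue of $e_m$, divided by $\nu_m$.

Choose $C$ sufficiently large. If $Y_m(\theta)>C\eta$, then $e_m$ has a queue, so $\chi=1$. If $Y_m(\theta)<-C\eta$, then $Y_m<-C_m\eta$ on $[\theta-\eta,\theta+\eta]$ by (8). By (12), $e_m$ receives no flow in this interval. By (11), its waiting time at $\theta-\eta$ is $O(\eta^2)$. So the queue is empty near $\theta$, and $\chi=0$.

Let $f_0\le\nu_0$ be the rate at which flow leaves the queue of the main arc, and let $f_{\rm by}\ge0$ be the bypass inflow. Then
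$$\eta X'=1-\hat\nu-f_0-f_{\rm by}-\eta\sum_\lambda\mu_\lambda\chi_\lambda+O(\eta^2).$$
If $X<B-1$, then $f_{\rm by}=0$. If $X>-B+1$, then $f_0=\nu_0$. Since $1-\hat\nu-\nu_0=\eta\sigma+O(\eta^2)$, this proves (b). ∎

## C Oscillation and Emulation

### C.1 Proof of Lemma 5.1(b)

Consider a steady state. Put $x=\bar q_{e_0}/\eta-B$, $y_0=0$ and $y_j=\bar q_{e_j}/\eta$ for $j\ge1$. As before, the side arcs carry exactly the non-core classes. The ladder carries only $O(\eta)$, so the main arc or the bypass is used. If the bypass is used, the main arc has a queue and is used as well. Thus the main arc is optimal, and $x\le B'$.

Consequently, $y_j+y_{j-1}\ge g_j(x)$, with equality if $P_j$ is used. If $y_j>0$, then $e_j$ is saturated. Route $P_{j+1}$, if it exists, carries at most $\nu_{j+1}<\nu_j$, so $P_j$ is used. Hence $y_j=[g_j(x)-y_{j-1}]^+$.

Define $G_0=0$ and $G_j=g_j-G_{j-1}$. By (7), $G_j>0$ for $1\le j<m$, while
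$$G_m(x)=Ax+O(\eta),\qquad G_m'(x)=A+O(\eta).$$
So $y_j=[G_j(x)]^+$ for all $j$. If $P_m$ carries flow $f$, the flow left for the main arc and the bypass is $\nu_0+\eta-f+O(\eta^2)$.

If $G_m(x)>0$, then $f=2\eta+O(\eta^2)$. The main arc is then unsaturated, so $x=-B$, a contradiction. If $G_m(x)<0$, then $f=0$. The bypass must then be used, so $x=B'$, again a contradiction. Therefore $x$ is the unique zero of $G_m$. It is $O(\eta)$ and determines $\bar q$.

Conversely, take this vector $\bar q$. Choose $f=\eta+O(\eta^2)$ so that the main arc is exactly saturated. For $j=m-1,\dots,1$, let $P_j$ carry $\nu_j$ minus the flow on $P_{j+1}$. This amount lies in $(0,\nu_j)$. Split these flows proportionally among the core classes, and send each other class along its best side arc. Then Definition 2.4 is satisfied. ∎

### C.2 Proof of Theorem 5.5

Write $x(\theta)=(X(\theta),\dots,X(\theta-r\Delta))$. We identify vectors $k\in\mathbb R^{r+1}$ with kernels on $\{0,\Delta,\dots,r\Delta\}$, so that $k\cdot x(\theta)=(k*X)(\theta)$.

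**Step 1: Approximation by ridge functions.** Let $L=\sup|H|+1$ and
$$\Sigma=\{x:|x_j-x_0|\le Lr\Delta+1\text{ for all }j\}.$$
If $k$ has nonzero mass and $\psi\in C_c(\mathbb R)$, then $\psi(k\cdot x)$ has compact support in $\Sigma$. These functions span a dense subspace of $C_0(\Sigma)$. Indeed, a finite signed measure annihilating them has zero image under each map $x\mapsto k\cdot x$ with $k$ of nonzero mass. Its Fourier transform then vanishes on a dense set, so the measure is zero.

Let $\psi_0(y)=-\max\{-1,\min\{1,y\}\}$ and $k_0=(1,0,\dots,0)$. The function $H-\psi_0(x_0)$ belongs to $C_0(\Sigma)$. Hence there is
$$\tilde H(x)=\sum_{l=0}^n\psi_l(k_l\cdot x)\quad\text{with}\quad|\tilde H-H|\le\varepsilon/4\ \text{ on }\Sigma,$$
where all $k_l$ have nonzero mass and $\psi_1,\dots,\psi_n\in C_c(\mathbb R)$.

**Step 2: Thresholds.** Choose $\omega>0$ such that each $\psi_l$ varies by at most $\varepsilon/(8(n+1))$ on intervals of length $\omega$. Replace $\psi_l(y)$ with $\psi_l(\omega\lfloor y/\omega\rfloor)$, which has finitely many jumps. We write each upward jump as a constant plus a downward jump in $-y$. Away from the thresholds, the resulting sum is
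$$\sigma-\sum_\lambda\mu_\lambda\mathbf 1[\tilde k_\lambda\cdot x>b_\lambda],$$
where $\mu_\lambda>0$ and each $\tilde k_\lambda$ is some $\pm k_l$. The sum equals $1$ for very negative $x\in\Sigma$, so $\sigma\ge1$.

Suppose each indicator is replaced by a number in $[0,1]$ that agrees with it whenever $|\tilde k_\lambda\cdot x-b_\lambda|\ge\omega/2$. Then at most one term changes for each $l$. The result is within $\varepsilon/4$ of $\tilde H(x)$, for every $x\in\mathbb R^{r+1}$.

**Step 3: Relays.** For an accuracy $\varepsilon'$ fixed below, Lemma 4.2(b) gives $k'_\lambda\in\mathcal K$ and $A_\lambda>0$ with $\|k'_\lambda/A_\lambda-\tilde k_\lambda\|\le\varepsilon'$. Build the network from $\sigma$ and the relays $(k'_\lambda,A_\lambda b_\lambda,\mu_\lambda)$.

Let $L_1=\sigma+\sum_\lambda\mu_\lambda+1$, which does not depend on $\varepsilon'$. By Lemma 4.3,
$$|X(\theta')-X(\theta)|\le L_1|\theta'-\theta|+4\quad\text{for }\theta,\theta'\ge\theta_0.$$
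Let $\theta_1$ exceed $\theta_0$ by more than $r\Delta$ and by more than every delay occurring in the kernels. It does not depend on $B$. Since $\tilde k_\lambda$ has nonzero mass, there is a constant $M$, independent of $\varepsilon'$, $B$ and $\eta$, such that for $\theta\ge\theta_1$,
$$\Big|\frac{(k'_\lambda*X)(\theta)}{A_\lambda}-\tilde k_\lambda\cdot x(\theta)\Big|\le\varepsilon'\big(|X(\theta)|+L_1+4\big)\le\varepsilon'M\big(1+|\tilde k_\lambda\cdot x(\theta)-b_\lambda|\big).$$

Fix $\varepsilon'$ with $\varepsilon'M(1+2/\omega)\le\frac12$. Whenever $|\tilde k_\lambda\cdot x(\theta)-b_\lambda|\ge\omega/2$, the error is at most half of this distance. For small $\eta$, the number $\chi_\lambda$ from Lemma 4.3 then equals the corresponding indicator. Step 2 yields, for almost all $\theta\ge\theta_1$,
$$X'\ge\tilde H(x)-\tfrac\varepsilon2\ \text{ if }X<B-1,\qquad X'\le\tilde H(x)+\tfrac\varepsilon2\ \text{ if }X>-B+1.\tag{13}$$

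**Step 4: Start-up and invariance.** All $k_l$ have nonzero mass. So there is $R_1\ge R$, independent of $B$, such that $\tilde H(x(\theta))=1$ whenever $\theta\ge\theta_1$ and $X(\theta)\le-R_1$. Choose $B\ge R_1+2r\Delta+K\theta_1+2$, and then choose $\eta$ small.

Up to time $\theta_1$ we have $X<-R_1-2r\Delta$. By (13), $X$ then increases until it first reaches $-R_1$, at a time $\theta^*$. Between the levels $-R_1-2r\Delta$ and $-R_1$, we have $|X'-1|\le\varepsilon/2$. This passage takes time at least $r\Delta$. So the assertion holds on $[\theta^*-r\Delta,\theta^*]$, and $x(\theta^*)$ lies in the interior of $\Sigma$.

After $\theta^*$, as long as $x(\theta)\in\Sigma$ and $|X|<B-1$, (13) gives $|X'-H(x)|\le\varepsilon$. Hence $|X'|\le L$, which implies $|x_j-x_0|\le Lr\Delta$ for all $j$. Moreover, $H=-\operatorname{sgn}x_0$ for $|x_0|\ge R$ keeps $|X|\le R_1<B-1$. Both conditions therefore hold with a fixed margin, and by continuity they hold forever. ∎
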